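# On the Number of Cutting Planes Accumulated between Discards in a Level Method with Epigraph Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cutting method of Zabotin and Yarullin takes its iteration point anywhere in a level set of a piecewise linear model. It may discard planes once the objective value at that point is within $\varepsilon$ of the lower bound. We estimate how many planes accumulate before this happens. Let $n$ be the dimension and $\Lambda=LR/\varepsilon\geqslant1$, where $L$ is the Lipschitz constant of the convex objective and $R$ is the diameter of the feasible body. With a constant level parameter, the projection rule accumulates $O(\Lambda^2n\ln(2n\Lambda))$ planes. A randomly perturbed version reaches its first discard after $O(\Lambda^2\ln(2n\Lambda))$ planes on average. If the level parameters are bounded away from one and $\Lambda$ lies between a large constant and $n^{1/7}$, these orders are worst-case optimal among all deterministic and all randomized rules, respectively. We also bound the exact termination time of the fully corrective Frank–Wolfe process for representing an interior point of a convex body.

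## 1. INTRODUCTION

Cutting methods minimize a convex function by replacing its epigraph with a polyhedral set that gains one inequality per iteration (see, e.g., [1–5]). Their auxiliary problems keep growing unless some inequalities are removed.

Zabotin and Yarullin [5] proposed a scheme that contains Kelley's method [1] and the level method [2] and permits such removals. Two features distinguish it. The iteration point is an arbitrary point of a level set of the model. Planes may be discarded when the value at the *current* point, rather than the best value found so far (the record), is close to the lower bound. A compactness argument in [5] shows that this moment always comes. The waiting time determines how many planes must be stored, so we ask how long it is and how much the freedom in choosing the point can shorten it.

Known estimates do not answer this question. The dimension-free bounds of order $\varepsilon^{-2}$ for the level method and its restricted-memory versions [2–4] concern the record. For the subgradient method with a constant step, the last iterate loses at most a logarithmic factor, and sharp estimates are available [6, 7]. We know of no such results for the level method.

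We show that here the loss can be much larger. In high dimension, with the level parameter bounded away from one, the best deterministic rule waits of order $\varepsilon^{-2}n\ln n$ iterations for its first discard in the worst case. The best randomized rule waits of order $\varepsilon^{-2}\ln n$. Thus randomization reduces the storage by a factor of order $n$. The exact assumptions are given in Section 4.

## 2. PROBLEM SETTING

Let $D\subset\mathbb R^n$ be a compact convex set with nonempty interior and Euclidean diameter $R$. Let $f$ be convex on $\mathbb R^n$, with $\|a\|\leqslant L$ for all $a\in\partial f(x)$, $x\in D$. The problem is

$$\min\{f(x):x\in D\}.\tag{1}$$

Denote its optimal value by $f^*$ and a solution by $x^*$. At a point $x_i$ the method receives $f(x_i)$ and some $a_i\in\partial f(x_i)$, that is, the cut

$$\varphi_i(x)=f(x_i)+\langle a_i,x-x_i\rangle .$$

## 3. THE CUTTING METHOD AND DISCUSSION

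We consider the method of [5] in the following form. Choose $x_0\in D$, $\bar\lambda\in(0,1)$, and $\varepsilon_0\in(0,LR]$, and obtain $\varphi_0$. Put $J_1=\{0\}$, $\gamma_0=-\infty$, $i=1$, $k=0$.

1. Find a minimizer $y_i$ of the model $\hat f_i=\max_{j\in J_i}\varphi_j$ on $D$. Put
$$\gamma_i=\max\{\gamma_{i-1},\hat f_i(y_i)\},\qquad \beta_i=\min_{j<i}f(x_j),\qquad \Delta_i=\beta_i-\gamma_i .$$

2. Take $\lambda_i\in(0,\bar\lambda]$ and put
$$l_i=(1-\lambda_i)\gamma_i+\lambda_i\beta_i,\qquad U_i=\{x\in D:\hat f_i(x)\leqslant l_i\}.$$

3. Take any $x_i\in U_i$ and obtain $\varphi_i$.

4. If
$$f(x_i)-\gamma_i>\varepsilon_k,\tag{2}$$
put $J_{i+1}=J_i\cup\{i\}$. Otherwise make an *update*: put $i_k=i$, stop if $f(x_i)=\gamma_i$, put $J_{i+1}=J\cup\{i\}$ with an arbitrary $J\subset J_i$, choose $\varepsilon_{k+1}\in(0,LR]$, and increase $k$ by one.

5. Repeat from step 1 with $i+1$ in place of $i$.

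Put $i_{-1}=0$ and call the indices $i_{k-1}<i\leqslant i_k$ the $k$th *stage*. We estimate its length $T_k$ in terms of $\Lambda_k$, where

$$T_k=i_k-i_{k-1},\qquad \Lambda_k=LR/\varepsilon_k .$$

At the end of the stage the method stores $T_k$ planes in addition to those in the set $J$ retained at the preceding update.

The gaps $\Delta_i$ do not increase. Also $0\leqslant\Delta_i\leqslant LR$, because $\gamma_i\leqslant f^*\leqslant\beta_i$ and $\gamma_i\geqslant\min_D\varphi_{i-1}\geqslant\beta_i-LR$.

**Remark 1.** This is the case of [5] in which no approximating set and no bounds on $f^*$ are supplied in advance, and updates only delete planes. We have omitted the additional stopping test $f(y_i)=\gamma_i$. It can only shorten a run, and it is not met during the runs constructed for our lower bounds.

We analyze two rules for step 3. Both use $\lambda_i=\lambda\in(0,1)$ and the auxiliary points $\pi_i$, where $\pi_0=x_0$ and $\pi_i$ is the projection of $\pi_{i-1}$ onto $U_i$.

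**Rule P.** Take $x_i=\pi_i$, as in the level method.

**Rule R.** Let $\xi_0,\xi_1,\ldots$ be independent and uniformly distributed on $D$. Put $\omega=(1-\lambda)^2/2$ and $d_i=\Delta_i/(LR)$. Take $x_0=\xi_0$ and

$$x_i=(1-\omega d_i)\pi_i+\omega d_i\tilde y_i,\qquad \tilde y_i=(1-\lambda d_i)y_i+\lambda d_i\xi_i,\qquad i\geqslant1.\tag{3}$$

Since $\hat f_i(\tilde y_i)\leqslant\gamma_i+\lambda d_iLR=l_i$, the points $\tilde y_i$ and $x_i$ lie in $U_i$. For Rule R, all other choices in the method are assumed to be measurable functions of the preceding history. Under either rule,

$$L\|x_i-\pi_i\|\leqslant\omega\Delta_i.\tag{4}$$

**Remark 2.** A good record does not make the current point good. Let $f$ be a norm, $D$ the Euclidean unit ball, and $x_0=0$. Before the first update, $\beta_i=0$ and $\hat f_i(x)\geqslant\gamma_i\|x\|$. Hence, as long as $\gamma_i<0$, every point of $U_i$ is at distance at least $1-\bar\lambda$ from the solution, however small the gap is.

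**Remark 3.** If $f(x_i)$ in (2) is replaced by $\beta_i$, the classical analysis gives $T_k=O(\Lambda_k^2)$ for both rules (see Lemma 1). The factors depending on $n$ below are therefore the price of testing the current point.

## 4. ESTIMATES FOR THE NUMBER OF ACCUMULATED PLANES

All lemmas and proofs are in the Appendix. In Theorems 1 and 2 and their proofs, $C$ denotes constants depending only on $\lambda$.

**Theorem 1.** *Under Rule P, whichever planes are discarded at the updates, every stage satisfies*

$$T_k\leqslant C\Lambda_k^2\,n\ln(2n\Lambda_k).$$

For the random rule we assume that the tolerances satisfy

$$\varepsilon_{k+1}\leqslant f(x_{i_k})-\gamma_{i_k}\quad\text{for all }k.\tag{5}$$

This holds for the adaptive choice suggested in [5, formula (25)], and it places no restriction on the initial stage.

**Theorem 2.** *Fix problem* (1) *and $p\in(0,1)$. Under Rule R and condition* (5)*, with probability at least $1-p$ all stages simultaneously satisfy*

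$$T_k\leqslant C\Lambda_k^2\ln\frac{2n(k+1)\Lambda_k}{p}.$$

*In particular, $\mathbb E\,T_0\leqslant C\Lambda_0^2\ln(2n\Lambda_0)$.*

We now turn to lower bounds. By a *rule* we mean any measurable procedure that selects $x_0$, $y_i$, $\lambda_i\in(0,\bar\lambda]$, and $x_i\in U_i$. It may use $D$, $L$, $\varepsilon_0$, the earlier points and cuts, and its own random numbers.

**Theorem 3.** *There exist $c,\Lambda_*>0$, depending only on $\bar\lambda$, with the following property. Let $D$ be a Euclidean ball, let $\Lambda_*\leqslant\Lambda_0\leqslant n^{1/7}$, and let a rule be given.*

(a) *If its starting point $x_0$ is not random, there are a convex $L$-Lipschitz function $f$ and a subgradient $a_0\in\partial f(x_0)$ for which*
$$T_0\geqslant c\Lambda_0^2\,n\ln n$$
*with probability at least $1-1/n$, and hence surely if the rule is deterministic.*

(b) *Without any restriction on $x_0$, there is a convex $L$-Lipschitz function $f$ for which*
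$$T_0\geqslant c\Lambda_0^2\ln n$$
*with probability at least $1-1/n$.*

In this range $\ln(2n\Lambda_0)$ has order $\ln n$. So for the initial stage, Rule P has the optimal worst-case order among deterministic rules, and Rule R has the optimal order among all rules.

In the example for (a), the starting point is already optimal, yet $f(x_i)-f^*>\varepsilon_0$ at each of the next $c\Lambda_0^2n\ln n$ iterations. For Rule P some such feature is unavoidable. The gap falls geometrically during a long stage, so the record must be extremely accurate. The perturbation (3) makes it unlikely that the method meets a record capable of causing this delay.

The example of Remark 2 has a dual meaning. Let $P$ be a convex body with the origin in its interior, and let $a_0\in P$. The *fully corrective Frank–Wolfe process* [8] finds the point $\bar a_i$ of least norm in $\operatorname{conv}\{a_0,\ldots,a_{i-1}\}$. It stops if $\bar a_i=0$, and otherwise adds a minimizer $a_i$ of $\langle\bar a_i,\cdot\rangle$ on $P$.

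Finiteness for polytopes [9] and linear convergence in the interior case [10] are classical, and general convex sets are considered in [11]. Dantzig [12] obtained an exact representation of the origin in polynomially many iterations by solving $n+1$ shifted problems, given the inner radius. The next theorem shows that the unmodified process also terminates exactly in polynomially many steps.

**Theorem 4.** *Let $\mathbb B$ be the Euclidean unit ball and $\mathbb B\subset P\subset\Lambda\mathbb B$. The process stops after at most $C\Lambda^2n\ln(2n\Lambda)$ linear minimizations. If $\Lambda_*\leqslant\Lambda\leqslant n^{1/7}$, then for some such $P$ and some $a_0\in P$ it needs at least $c\Lambda^2n\ln n$ of them. Here $C$, $c$, and $\Lambda_*$ are absolute positive constants.*

Several of our tools are borrowed. Lemma 1 adapts the argument of [2]. The determinant estimate in Lemma 3 is related to bounds on the eluder dimension of linear functions [13]. The use of a perturbation to avoid thin sets follows the idea of smoothed analysis [14]. Hiding successive cuts in random directions is a standard device for lower bounds [15, 16]. Our construction arranges these directions in rounds of order $\Lambda_0^2\ln n$ iterations, each of which permanently uses only two dimensions.

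## 5. CONCLUSION

We have obtained polynomial bounds on the number of planes that the method of [5] accumulates between updates under the projection rule and its random perturbation. For the initial stage and $\Lambda_*\leqslant\Lambda_0\leqslant n^{1/7}$, the optimal worst-case orders are $\Lambda_0^2n\ln n$ without randomization and $\Lambda_0^2\ln n$ with it. The upper bounds also hold for $\Lambda_0>n^{1/7}$, but we have not determined the optimal orders there.

## APPENDIX

No plane is dropped within a stage. Therefore, for $t<t'$ in one stage,

$$\hat f_{t'}=\max\{\hat f_t,\varphi_t,\ldots,\varphi_{t'-1}\},\qquad \gamma_{t'}=\max\{\gamma_t,\min_D\hat f_{t'}\}.\tag{A.1}$$

**Lemma 1.** *Let Rule P or R be used, and let $0<\varepsilon\leqslant LR$, $\Lambda=LR/\varepsilon$.*

(a) *Each stage contains at most $C\Lambda^2$ indices with $\Delta_i\geqslant\varepsilon/2$.*

(b) *Let $t\leqslant t'$ lie in one stage, let $f(x_i)-\gamma_i>\varepsilon$ for $t\leqslant i\leqslant t'$, and let $\Delta_{t'}\geqslant\theta\Delta_t$ with $0<\theta\leqslant1/2$. Then $t'-t+1\leqslant C\Lambda^2\ln(1/\theta)$.*

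**Proof of Lemma 1.** Put $\kappa=1-\lambda$. Call a segment $[u,v]$ of a stage a *phase* if $\Delta_v\geqslant\kappa\Delta_u$. For every $i$ in a phase,

$$\hat f_i(y_v)\leqslant\gamma_v=\beta_v-\Delta_v\leqslant\beta_i-\kappa\Delta_i=l_i .$$

So $y_v\in U_i$, and the projection inequality gives

$$\sum_{i=u}^{v-1}\|\pi_{i+1}-\pi_i\|^2\leqslant\|\pi_u-y_v\|^2\leqslant R^2 .$$

For $u\leqslant i<v$ we have $\varphi_i(\pi_{i+1})\leqslant l_{i+1}\leqslant\beta_{i+1}-\kappa^2\Delta_i$. By (4), $\varphi_i(\pi_i)\geqslant f(x_i)-\omega\Delta_i$. Since $\kappa^2=2\omega$ and $\beta_{i+1}=\min\{\beta_i,f(x_i)\}$, it follows that

$$L\|\pi_{i+1}-\pi_i\|\geqslant f(x_i)-\beta_{i+1}+\omega\Delta_i\geqslant\omega\max\{\Delta_i,f(x_i)-\gamma_i\}.$$

Split the indices in question, from left to right, into maximal phases. The initial gap of each phase is less than $\kappa$ times that of the preceding one.

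In case (a), a phase starting at $u$ has at most $2(LR/(\omega\kappa\Delta_u))^2$ indices, and $\Delta_u\geqslant\varepsilon/2$. Summing a geometric progression gives the claim. In case (b), there are at most $1+\ln\theta/\ln\kappa$ phases, each with at most $1+\Lambda^2/\omega^2$ indices. ∎

The next two lemmas hold for any rule. Fix a stage $k$ and write $\varepsilon=\varepsilon_k$, $\Lambda=\Lambda_k$. Its *tail* is the segment of indices $i_{k-1}<i<i_k$ with $\Delta_i<\varepsilon/2$. By (2), $f(x_i)>\beta_i+\varepsilon/2$ on the tail, so $\beta_i$ has a constant value $\beta$ there. For $j$ in the tail put $h_j=\varphi_j-\beta$. Then

$$h_j(x_j)>\varepsilon/2,\qquad h_j(x^*)\leqslant0,\qquad \hat f_j(x_j)\leqslant\beta.\tag{A.2}$$

**Lemma 2.** *Let $t<t'$ lie in the tail, and let $\Delta_{t'}<\theta\Delta_t$ with $0<\theta<1$. For every $x\in D$ with $\hat f_t(x)\leqslant\beta$ there is $j\in[t,t')$ such that $h_j(x)\geqslant-2\theta LR$.*

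**Proof of Lemma 2.** We have $\gamma_{t'}>\gamma_t$, so $\gamma_{t'}=\min_D\hat f_{t'}$ by (A.1). The point $x'=(1-\theta)x+\theta y_t$ satisfies $\hat f_t(x')\leqslant\beta-\theta\Delta_t<\gamma_{t'}$. Hence $\varphi_j(x')\geqslant\gamma_{t'}$ for some $j\in[t,t')$. This gives $h_j(x)\geqslant-\Delta_{t'}-\theta LR\geqslant-2\theta LR$. ∎

**Lemma 3.** *Let $K=2(n+1)$ and $\theta=1/(8K^3\Lambda^2)$. The tail contains no indices $t_1<\cdots<t_K$ such that $\Delta_{t_{r+1}}<\theta\Delta_{t_r}$ for all $r<K$.*

**Proof of Lemma 3.** Suppose it does. Put $j_K=t_K$. For $r=K-1,\ldots,1$, obtain $j_r\in[t_r,t_{r+1})$ by applying Lemma 2 to the arithmetic mean of the points $x_{j_s}$, $s>r$. This is permitted because each of these points satisfies $\hat f_{t_{r+1}}(x_{j_s})\leqslant\beta$, by (A.1) and (A.2). The same inequality shows that $h_{j_r}(x_{j_s})\leqslant0$ for $s>r$.

Consider the $K\times K$ matrix with entries $A_{rs}=h_{j_r}(x_{j_s})/(LR)$. By (A.2), each $h_j$ has a zero in $D$. Thus

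$$|A_{rs}|\leqslant1,\qquad A_{rr}>\frac1{2\Lambda},\qquad \sum_{s>r}|A_{rs}|\leqslant2K\theta .$$

The functions $h_j$ are affine, so $\operatorname{rank}A\leqslant n+1=K/2$.

Let $B$ be obtained from $A$ by setting the entries above the diagonal to zero. All singular values of $B$ are at most $K$. At least $K/2$ of them are at most $\|A-B\|\leqslant2K^2\theta$. Therefore

$$(2\Lambda)^{-K}<\det B\leqslant(2K^3\theta)^{K/2}=(2\Lambda)^{-K},$$

a contradiction. ∎

**Proof of Theorem 1.** By Lemma 1(a), at most $C\Lambda^2+1$ indices of the stage lie outside the tail. Take $K$ and $\theta$ from Lemma 3. Let $t_1$ be the first tail index, and let $t_{r+1}$ be the first tail index whose gap is below $\theta\Delta_{t_r}$. By Lemma 3 these indices split the tail into fewer than $K$ segments. By Lemma 1(b), each segment has length at most $C\Lambda^2\ln(1/\theta)$. ∎

**Proof of Theorem 2.** Given the history before $\xi_i$ is drawn, $x_i$ is uniformly distributed on a translate $V_i\subset D$ of $s_iD$. Here $s_0=1$ and $s_i=\omega\lambda d_i^2$ for $i\geqslant1$.

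Let $F_i$ be the conditional distribution function of $f(x_i)$, and put $q_i=p/((i+1)(i+2))$. The event $F_i(f(x_i))\leqslant q_i$ has probability at most $q_i$. Hence, with probability at least $1-p$,

$$F_i(f(x_i))>q_i\quad\text{at all iterations }i\geqslant0.\tag{A.3}$$

Fix such a run and a stage $k$ with nonempty tail. Let $\nu$ be the least index with $f(x_\nu)=\beta$. It precedes the tail. If $\nu\geqslant1$, then

$$\Delta_\nu>f(x_\nu)-\gamma_\nu\geqslant\varepsilon .$$

Indeed, the tolerances do not increase by (5), so the last inequality follows from (5) if $\nu$ is an update index, and from (2) otherwise. Applying Lemma 1(a) to stages $0,\ldots,k$, we obtain

$$\nu\leqslant C(k+1)\Lambda^2,\qquad s_\nu\geqslant\omega\lambda\Lambda^{-2}.\tag{A.4}$$

These bounds also hold for $\nu=0$.

By (A.3), the convex set $S=\{x\in V_\nu:f(x)\leqslant\beta\}$ has volume greater than $q_\nu\operatorname{vol}V_\nu$. Let $g$ be its centroid, and put

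$$\theta=\frac{\omega\lambda q_\nu}{4n(n+1)\Lambda^3}.$$

Suppose that $\Delta_{t'}<\theta\Delta_t$ for two tail indices $t<t'$. Since $\hat f_t(g)\leqslant f(g)\leqslant\beta$, Lemma 2 gives $j$ with $h_j(g)\geqslant-2\theta LR$. Moreover, $h_j\leqslant0$ on $S$. By the classical property of the centroid [17], $g-(x-g)/n\in S$ for every $x\in S$. Consequently,

$$-2(n+1)\theta LR\leqslant h_j(x)\leqslant0,\qquad x\in S.$$

By (A.2), the range of $h_j$ on $V_\nu$ has length greater than $s_\nu\varepsilon/2$.

The volume of a convex body is at least $1/n$ times the product of its width in a direction and the area of any section orthogonal to that direction. To see this, take the two cones over the section. Hence

$$q_\nu<\frac{\operatorname{vol}S}{\operatorname{vol}V_\nu}\leqslant n\,\frac{2(n+1)\theta LR}{s_\nu\varepsilon/2}\leqslant q_\nu ,$$

a contradiction.

Lemma 1(b) now bounds the whole tail by $C\Lambda^2\ln(1/\theta)$. Together with (A.4) and Lemma 1(a), this proves the first claim. The rule does not depend on $p$, so integrating the resulting tail probability bound gives the estimate of $\mathbb E\,T_0$. ∎

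**Proof of Theorem 3.** Parts 1–5 prove (a), and part 6 proves (b).

*1. Parameters.* By scaling, assume $R=1$ and $L=2$, so that $\varepsilon=\varepsilon_0=2/\Lambda_0$. Put

$$\kappa=1-\bar\lambda,\quad \mu=\frac{\kappa}{25},\quad \delta=\frac\mu4,\quad \sigma=\frac{100\varepsilon}{\mu^2},\quad \chi=\sqrt{1-\sigma^2},$$

$$\rho=5\sqrt{\frac{\ln n}{n}},\quad b=\frac{12\rho}{\sigma},\quad s=\Big\lfloor\frac{\ln n}{7\sigma^2}\Big\rfloor,\quad M=\Big\lfloor\frac n8\Big\rfloor .$$

For large $\Lambda_*$ we have $n^{-1/7}\leqslant\sigma\leqslant1/2$, and $n\geqslant\Lambda_*^7$ is as large as we need. Also $1-\chi\geqslant\sigma^2/2$ and $\chi^s\geqslant\exp(-\sigma^2s)\geqslant n^{-1/7}$. Since $\rho n^{3/7}\to0$,

$$\rho=o(\sigma^3),\qquad b=o(\sigma^2),\qquad b/\sigma=o(\chi^s).\tag{A.5}$$

Here and below, $o(\cdot)$ refers to $n\to\infty$ with $\bar\lambda$ fixed, uniformly in all other quantities.

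Place the origin at $x_0$. Choose a unit vector $e$ such that the center of $D$ lies on the segment $[0,e/2]$. Then $\|x\|\leqslant1$ on $D$, and

$$(e+z)/4+z'\in D\quad\text{whenever}\quad z\perp e,\ \ \|z\|\leqslant1,\ \ \|z'\|\leqslant1/10.\tag{A.6}$$

*2. The function.* The construction has rounds $m=1,\ldots,M$. In round $m$, draw unit vectors $u_m,w_0,\ldots,w_s$ in this order. Each is uniform among the unit vectors orthogonal to $e,u_1,v_1,\ldots,u_{m-1},v_{m-1}$ and to those already drawn in the round. Define

$$r_0=u_m,\qquad g_j=\sigma r_j+\chi w_j,\qquad r_{j+1}=\chi r_j-\sigma w_j\quad(0\leqslant j<s),\qquad v_m=r_s+w_s,$$

and put $v_0=0$. The round index of $w_j$, $r_j$, $g_j$ is suppressed. The vectors $g_0,\ldots,g_{j-1},r_j,w_j,\ldots,w_s$ are orthonormal, and

$$u_m=\sigma\sum_{t<j}\chi^tg_t+\chi^jr_j.\tag{A.7}$$

The round contributes $s+3$ linear functions, in the following order:

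$$G_m(x)=-\frac{\mu\sigma}{30}\langle v_{m-1}+\eta_mu_m,x\rangle,\qquad A_j(x)=\langle g_j-be,x\rangle\quad(0\leqslant j<s),$$

$$H_m(x)=\frac\sigma2\langle v_m,x\rangle,\qquad B_m(x)=\frac\sigma4\langle r_s+\delta w_s-be,x\rangle .$$

The number $\eta_m>0$ is determined by the earlier rounds. The gradients of $G_1,H_1,\ldots,G_{m-1},H_{m-1}$ arise from the independent vectors $u_1,v_1,\ldots,u_{m-1},v_{m-1}$ by a nonsingular triangular transformation. So the span of these vectors contains a unique point $q_m$ at which all these functions equal $-1$, with $q_1=0$. Put

$$\eta_m=\frac{\sigma b}{32(1+2\|q_m\|)}.$$

List the functions of all rounds as $\psi_0,\ldots,\psi_N$, where $N=M(s+3)-1$, and set

$$f(x)=\max\{\varepsilon\|x\|,\psi_0(x),\ldots,\psi_N(x)\}.\tag{A.8}$$

Every function in this maximum is $2$-Lipschitz, and $f^*=f(0)=0$. Take $a_0=\nabla\psi_0\in\partial f(0)$. The random function $f$ is independent of the random numbers of the rule.

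*3. An auxiliary run.* Run the rule, returning the cut $\psi_i$ at $x_i$ whether or not it is the true cut. If the answers cease to be consistent with a run without updates, set all subsequent points to zero. Regard each random vector as drawn when the first cut involving it is returned, that is, after the corresponding $x_i$ has been chosen.

Each vector is drawn in a subspace of dimension $d\geqslant n/2$. For a uniform unit vector $\xi$ in such a subspace and a fixed $x$ with $\|x\|\leqslant1$, we have $\mathbb P(|\langle\xi,x\rangle|>\rho)\leqslant2\exp(-d\rho^2/2)\leqslant2n^{-25/4}$ [18, Lemma 2.2].

Let $E$ be the event that every drawn vector has scalar product at most $\rho$ in absolute value with every previously determined $x_i$, $y_i$, $g_j$, $r_j$, $w_j$ of any round. There are fewer than $5n^4$ such pairs, so $\mathbb P(E)\geqslant1-1/n$. Assume from now on that $E$ holds.

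For $j\leqslant j'$ we have $r_{j'}=\chi^{j'-j}r_j-\sigma\sum_{t=j}^{j'-1}\chi^{j'-1-t}w_t$. So if one of the listed vectors $x$ is determined before $w_j$ is drawn, then

$$|\langle r_{j'}-\chi^{j'-j}r_j,x\rangle|\leqslant2\rho/\sigma,\qquad |\langle g_{j'}-\sigma\chi^{j'-j}r_j,x\rangle|\leqslant3\rho.\tag{A.9}$$

If $x$ is determined before $u_m$ is drawn, then throughout round $m$

$$|\langle r_j,x\rangle|\leqslant b/4,\qquad |\langle w_j,x\rangle|\leqslant b/4,\qquad |\langle g_j,x\rangle|\leqslant4\rho.\tag{A.10}$$

We prove by induction on $i=1,\ldots,N$ that $\psi_i(x_i)>\varepsilon$ and that $\psi_i$ is the only function attaining the maximum (A.8) at $x_i$. By the induction hypothesis, the run up to the choice of $x_i$ is a true run for $f$ without updates. In particular, $\hat f_i=\max_{t<i}\psi_t$, $\beta_i=0$, and $x_i\in U_i$.

*4. Location of $x_i$.* Let $m$ be the round containing $\psi_{i-1}$. Define $j$, $\zeta$, and $z$ from the vectors of this round as follows.

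| $\psi_i$ | $j$ | $\zeta$ | $z$ |
|---|---|---|---|
| $A_t$ | $t$ | $1$ | $r_t/3$ |
| $H_m$ | $s$ | $1$ | $r_s/3$ |
| $B_m$ | $s$ | $1$ | $(r_s-2w_s)/3$ |
| $G_{m+1}$ | $s$ | $\delta$ | $(\delta r_s-2w_s)/3$ |

In each case $\|z\|\leqslant1$ and $\langle u_m,z\rangle=\zeta\chi^j/3$. Put

$$\tau=\frac{\mu\sigma}{240}\eta_m\langle u_m,z\rangle\in(0,\eta_m],\qquad \hat y=\frac{e+z}{4}+\tau q_m .$$

By (A.6), $\hat y\in D$. We check that every stored cut is at most $-\tau$ at $\hat y$.

The cuts $G_t$ and $H_t$ with $t<m$ equal $-\tau$ there, and $G_m(\hat y)\leqslant\mu\tau/15-2\tau\leqslant-\tau$.

All other stored cuts are at most $-\sigma b/32$ at $(e+z)/4$. For earlier rounds this follows from (A.10), which bounds the scalar products of $z$ with their vectors $g_t$, $r_s$, $w_s$ by $b/4$. In round $m$, the stored cuts $A_t$ equal $-b/4$, while $H_m$ and $B_m$, if stored, are at most $-\sigma/24$ and $-\sigma b/16$. At $\hat y$ all these cuts are therefore at most $-\sigma b/32+2\tau\|q_m\|\leqslant-\tau$.

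Thus $\gamma_i\leqslant-\tau$, and every stored cut is at most $l_i\leqslant-\kappa\tau<0$ at $x_i$. In particular, $\langle v_{m-1},x_i\rangle\leqslant0$. The cuts $G_m$ and $A_t$ then give

$$\langle u_m,x_i\rangle\geqslant\kappa\zeta\chi^j/24,\qquad \langle g_t,x_i\rangle\leqslant b\quad(t<j).\tag{A.11}$$

By (A.7) and (A.5),

$$X:=\langle r_j,x_i\rangle\geqslant\frac{\kappa\zeta}{24}-\frac{2b}{\sigma\chi^s}\geqslant\zeta\mu.\tag{A.12}$$

*5. The induction step.* The stored cuts are negative at $x_i$, and $\varepsilon\|x_i\|\leqslant\varepsilon=\mu^2\sigma/100$. By (A.10), all functions listed after $G_{m+1}$ are $o(\sigma)$ at $x_i$, and hence below $\varepsilon$. Also $G_{m+1}\leqslant\mu\sigma/10$ on $D$. (For $m=M$ these later functions are absent.) There are four cases.

If $\psi_i=A_j$, then (A.9) gives $A_j(x_i)=\sigma(X+o(1))$, whereas $H_m(x_i)$ and $B_m(x_i)$ are at most $\sigma(X/2+o(1))$. For $j<j'<s$,

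$$A_j(x_i)-A_{j'}(x_i)\geqslant\sigma(1-\chi)X-6\rho\geqslant\mu\sigma^3/2-6\rho>0 .$$

If $\psi_i=H_m$, then $|\langle w_s,x_i\rangle|\leqslant\rho$. So $H_m(x_i)=\sigma(X/2+o(1))$ and $B_m(x_i)=\sigma(X/4+o(1))$.

If $\psi_i=B_m$, then $B_m(x_i)\geqslant\sigma(\mu-\delta-b)/4\geqslant\mu\sigma/8$.

If $\psi_i=G_{m+1}$, the stored cut $B_m$ gives $X+\delta\langle w_s,x_i\rangle\leqslant b$. Since $X\geqslant\delta\mu$,

$$-\langle v_m,x_i\rangle\geqslant\frac{(1-\delta)X-b}{\delta}\geqslant(1-\delta)\mu-o(1).$$

As $\eta_{m+1}=o(1)$, this yields $G_{m+1}(x_i)\geqslant\mu^2\sigma/60$.

In every case $\psi_i(x_i)$ exceeds both $\varepsilon$ and the values of all other functions in (A.8). This completes the induction. On $E$, inequality (2) holds for $1\leqslant i\leqslant N$, so $T_0>N\geqslant c\Lambda_0^2n\ln n$. By Fubini's theorem, some fixed realization of $f$ and $a_0$ gives this bound with probability at least $1-1/n$ over the random numbers of the rule.

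*6. A random starting point.* Place the origin at the center of $D$ and draw the vectors of a single round. Put

$$\psi_0(x)=-b\langle u_1,x\rangle,\qquad \psi_{j+1}(x)=\langle g_j,x\rangle-b\quad(0\leqslant j<s),\qquad f=\max_{0\leqslant i\leqslant s}\psi_i .$$

Define the auxiliary run and the event $E$ as before. On $E$ we have $|\psi_0(x_0)|\leqslant b\rho$ and $\psi_{j+1}(x_0)\leqslant4\rho-b<-b\rho$. So $\psi_0$ is the true cut at $x_0$, and $\beta_i\leqslant b\rho$ for all $i\geqslant1$.

At iteration $i=j+1$, the point $r_j/2\in D$ shows that $\gamma_i\leqslant-b\chi^j/2$. Hence $l_i\leqslant-\kappa b\chi^j/2+b\rho<0$. This implies (A.11), and therefore (A.12), with $m=1$ and $\zeta=1$. As in the first case of part 5, $\psi_i$ is the true cut at $x_i$ and $\psi_i(x_i)>\varepsilon$. Thus $T_0>s\geqslant c\Lambda_0^2\ln n$ on $E$, and Fubini's theorem proves (b).

In both constructions the same estimates apply to $y_i\in U_i$. They give $f(y_i)>\varepsilon>\gamma_i$, as asserted in Remark 1. ∎

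**Proof of Theorem 4.** Take $f(x)=\max_{a\in P}\langle a,x\rangle$, $D=\mathbb B$, $x_0=0$, and $\varepsilon_0=1$, so that $L=\Lambda$ and $R=2$. While $\bar a_i\neq0$, the model has the unique minimizer $y_i=-\bar a_i/\|\bar a_i\|$ on $D$, and

$$\beta_i=0,\qquad \Delta_i=-\gamma_i=\|\bar a_i\|,\qquad f(y_i)\geqslant1 .$$

Hence the process coincides with the method for $x_i=y_i$, and (2) holds until the process stops.

Since $\langle a_i,y_i\rangle\geqslant1$ and $\|a_i\|\leqslant\Lambda$, the angle $\vartheta$ between $a_i$ and $-\bar a_i$ satisfies $\cos\vartheta\geqslant1/\Lambda$. The distance from the origin to the segment $[\bar a_i,a_i]$ is at most $\|\bar a_i\|\sin\vartheta$. This gives the known contraction

$$\Delta_{i+1}\leqslant\sqrt{1-\Lambda^{-2}}\,\Delta_i .$$

So within $O(\Lambda^2\ln(2\Lambda))$ steps the process either stops or enters the tail. Take $\theta$ from Lemma 3, with $2\Lambda$ in place of $\Lambda$. Every further $O(\Lambda^2\ln(1/\theta))$ steps multiply the gap by less than $\theta$. By Lemma 3, this can happen fewer than $2(n+1)$ times before the process stops. The upper bound follows.

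For the lower bound, apply the construction of Theorem 3(a) with $\bar\lambda=1/2$, the rule $x_i=y_i$, and $x_0$ at the center of $D$. The function (A.8) is the support function of a body $P$ with $(2/\Lambda)\mathbb B\subset P\subset2\mathbb B$. We proved that $\gamma_i<0$, that is, $\bar a_i\neq0$, for $1\leqslant i\leqslant N$. Rescaling $P$ completes the proof. ∎
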